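# Behavioral conventions from local imitation: the inverse-square borderline without detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals on the integer line choose between two equivalent strategies. They change strategy spontaneously at rate $W$, and they imitate their two neighbors at a rate that increases with the difference in success. Success is earned in contacts whose frequency decays like $(\text{distance})^{-\alpha}$. For the usual imitation rules this process violates detailed balance.

We prove that for $1<\alpha\le2$ the largest stationary majority tends to one as $W\to0$, so that both conventions last forever. In the borderline case $\alpha=2$ selection must be strong enough, a condition that proportional imitation always satisfies. This is an irreversible counterpart of the theorem of Fröhlich and Spencer.

For $\alpha>2$ and strictly positive imitation rates, the largest stationary majority tends to zero instead. For the exponential rule and the Fermi rule with strong selection, a convention therefore survives the limit $W\to0$ exactly if $\alpha\le2$.

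**Keywords:** evolutionary game theory, imitative processes, behavioral conventions, phase transition, long-range interactions, irreversible particle systems, covariance equations

## 1 Introduction

This paper examines whether a convention that has emerged by imitation can last forever. Helbing (1996) derived the game dynamical equations from a master equation for spontaneous and imitative strategy changes. For two equivalent strategies his approximate mean value equation has a bifurcation, which he interpreted as the *self-organization of a convention*. He also stressed that covariances can invalidate such equations.

In a finite population the master equation is ergodic, so every convention is eventually overturned. Permanent symmetry breaking requires an infinite society. If most contacts are local, the covariances in such a society are not small, and the question must be decided from the stochastic model itself.

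We do this for a one-dimensional society with contact rates of order $|x-y|^{-\alpha}$. Two bodies of work are closest to this problem:

- *Reversible* behavioral models reduce to Ising models (Föllmer, 1974; Blume, 1993). The Ising chain orders at low temperature for $1<\alpha<2$ (Dyson, 1969) and does not order for $\alpha>2$ (Ruelle, 1968). The case $\alpha=2$ was settled by Fröhlich and Spencer (1982). These proofs use the Gibbs weights, which imitative processes lack.
- For *irreversible* models, the classical stability theorems require a minority island to disappear in a time proportional to its size (Toom, 1980; Bramson and Gray, 1991; cf. Swart et al., 2022). On the line, attractive nearest-neighbor systems with positive rates are ergodic (Gray, 1982), whereas specially designed automata need not be (Gács, 2001).

In our model an island of size $s$ needs a time of order $s^\alpha$ to disappear. The force on its boundary, of order $s^{1-\alpha}$, is far smaller than the disturbances caused by spontaneous changes. At $\alpha=2$, the decisive case, this force is also of the same order as the diffusion of the boundary on every scale.

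After stating the results (Section 2), we proceed as follows:

- Small islands are organized in a hierarchy, in the manner of Gács and of Bramson and Gray. Their influence is bounded by a version of the disagreement percolation of van den Berg and Maes (1994) (Section 3).
- A *front* between the two conventions has no drift, by symmetry. We show that it stays thin and that its position is close to a martingale, an idea going back to Gordin (1969). This gives its diffusion rate and its response to arbitrarily weak forces, with bounds that do not deteriorate with the scale (Section 4).
- These bounds remove the islands of the next scale (Section 5).
- For $\alpha>2$ we use exact mean value and covariance equations instead (Section 6).

## 2 The stochastic behavioral model

### 2.1 Specification of the transition rates

Individual $x\in\mathbb Z$ uses a strategy $\eta_x=\pm1$. The *relative contact rates* satisfy
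$$r_0=0,\qquad r_j=r_{-j},\qquad \sum_jr_j=1,\qquad c\,j^{-\alpha}\le r_j\le C\,j^{-\alpha}\quad(j\ge1),$$
where $\alpha>1$. A contact yields the success $\beta>0$ if the strategies agree, and $0$ otherwise. The *expected success* of $x$ is thus $E_x=\beta\sum_z r_{x-z}1\{\eta_z=\eta_x\}$.

We denote the edge $\{e,e+1\}$ by $e$. It is a *wall* if its endpoints $x,y$ use different strategies. In that case $E_y-E_x=\beta\eta_yH_e$, with the *field*
$$H_e(\eta)=\sum_{j\ge1}J_j(\eta_{e-j}+\eta_{e+1+j}),\qquad J_j=\tfrac12(r_j+r_{j+1}).$$
Individual $x$ changes strategy at the rate
$$W+\sum_{y=x\pm1}1\{\eta_y\ne\eta_x\}\,R\big(\eta_yH_{\{x,y\}}\big).\tag{1}$$
This is a spatial version of Helbing's model, with subpopulations of one individual and imitation between neighboring ones.

The *readiness* $R\ge0$ is nondecreasing and locally Lipschitz. We assume that $v(H)=R(H)-R(-H)$ has slope at least $\mu>0$ on some interval $[-h_*,h_*]$, and we put
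$$\Theta=R(0)/\mu .$$
The main examples are:

- *proportional imitation*, $R=\max(\beta H,0)$ (Helbing, 1996; Schlag, 1998), with $\Theta=0$;
- the *exponential rule*, $R=\frac12e^{\beta H}$ (Helbing, 1996), with $\Theta=1/(2\beta)$;
- the *Fermi rule*, $R=1/(1+e^{-\beta H})$ (Szabó and Tőke, 1998), where one can take $\Theta=2/\beta$.

For small $W$ all three violate detailed balance. Kolmogorov's cycle condition already fails for the two routes from the set of deviators $\{0\}$ to $\{0,1,2\}$, via $\{0,1\}$ and via $\{0,2\}$.

### 2.2 Self-organization of behavioral conventions

The rates (1) are attractive. Hence, if everybody starts with strategy $+1$, the process converges to a stationary distribution with *majority*
$$M(W)=\lim_{t\to\infty}E\,\eta_x(t).$$
Every stationary distribution satisfies $|E\eta_x|\le M(W)$, and $M(W)=0$ for large $W$ (Liggett, 1985, Theorems III.2.3 and I.4.1).

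Neglecting all covariances gives the following equation for the proportion $P$ of strategy $+1$:
$$\dot P=W(1-2P)+2P(1-P)\,v\big((1-r_1)(2P-1)\big).$$
For proportional imitation this is the game dynamical equation. For each of the three rules it predicts a convention at small $W$, whatever the value of $\alpha$. The stochastic model distinguishes two cases.

**Theorem 1.** *Let $1<\alpha\le2$. If $\alpha=2$, assume $\Theta\le\Theta_0$, where $\Theta_0>0$ depends only on the contact rates. Then $M(W)\to1$ as $W\to0$. In particular, for small $W>0$ there are two distinct stationary distributions, one for each convention.*

**Theorem 2.** *Let $\alpha>2$ and $R(-1)>0$. Then $M(W)\to0$ as $W\to0$.*

### 2.3 A common construction of all processes

We use independent Poisson marks. Each site is reset to $+1$ at rate $W$ and to $-1$ at rate $W$. For each neighbor $y$, site $x$ also receives marks at rate $R(2)$, labeled by uniform numbers $U\in[0,R(2)]$. At such a mark, $x$ copies $y$ if
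$$U\le R\big(\eta_y(H_e+\varphi_e)\big),\qquad e=\{x,y\}.$$
The predictable *extra fields* $|\varphi_e|\le1$ vanish in model (1), which we call *unperturbed*. We write $\mathcal F_t$ for the past.

Let $\xi$ and $\eta$ be driven by the same marks. A *violation* of the order $\xi\le\eta$ is a site with $\xi_x=1$ and $\eta_x=-1$. Resets create no violations. An imitation mark can create one at $x$ in two ways:

- the neighbor $y$ is a violation;
- the total field of $\xi$ at $e$ exceeds that of $\eta$, in which case the intensity is at most a constant times the difference.

Writing $J(z,e)$ for the coefficient of $\eta_z$ in $H_e$, we have
$$H_e(\xi)-H_e(\eta)=2\sum_{z:\,\xi_z>\eta_z}J(z,e)-2\sum_{z:\,\xi_z<\eta_z}J(z,e).\tag2$$
We call the subtracted term the *excess*.

Suppose the excess compensates the extra fields. Then every new violation can be attributed to an existing violation $z$. In the first case $z=y$, and in the second we choose $z$ randomly with weights $J(z,e)$. We draw an *arrow* $z\to x$. These arrows have intensity at most $C|x-z|^{-\alpha}$.

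Tracing a violation backward in time yields a *chain*, that is, a path of violations consisting of time segments and arrows.

## 3 A hierarchy of space-time cells

Sections 3 to 5 prove Theorem 1. Put $\sigma=\alpha-1\in(0,1]$. Choose $\theta\in(0,1)$ and $c_0\in(0,\sigma)$ with $\theta\alpha-c_0>1$. Then set
$$m_1=300/c_0,\quad m=40m_1,\quad N=1000m/\sigma,\quad \varepsilon=\sigma/1000,\quad D_0=10/\varepsilon,\quad D=4D_0+5.$$
Fix integers $Q\ge10D$, $\;B\ge Q\big(4N/\varepsilon+20/(1-\theta)\big)$ and $K=30B$.

The constants $c_1,c_2,\Gamma,q_0,\Theta_0$ introduced below depend only on the contact rates. Generic constants $c,C$ may also depend on $R$. After all of these we choose a large integer $\ell_0$, and finally we take $W$ sufficiently small. The symbol $o(1)$ refers to $\ell_0\to\infty$, uniformly in all larger scales.

### 3.1 Good cells and errors

Let $\ell_k=\ell_0^{Q^k}$. Divide space-time into nested grids of *$k$-cells* of width $\ell_k^2$ and duration $\ell_k$, with an arbitrary horizontal offset. Cells with the same time interval form a *$k$-row*. The *block* of a cell consists of the cell, its two horizontal neighbors, and the three cells below these.

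A $0$-cell is *good* for the sign $+$ if all its strategies are $+1$ throughout. A $(k+1)$-cell is good if it contains at most $\ell_k^D$ bad $k$-cells. A *$k$-error* is a bad $k$-cell for which the three lower cells of its block are good. The same definitions apply to the sign $-$. Three properties follow.

- **(C1)** Goodness is monotone in the configuration. A cell composed of good cells of a lower level is good. In a good cell the fraction of wrong strategies is at all times at most $\delta=\sum_k\ell_k^{D+2-2Q}=o(1)$.
- **(C2)** In the absence of $k$-errors, bad $k$-cells spread by at most one cell per row.
- **(C3)** Suppose the three lower cells of a $(k+1)$-block are good and the block contains no $k$-error. Then every $k$-cell in the upper middle cell is good, as are the three $k$-cells below it.

For (C3), note that one of the first $3\ell_k^D+1$ rows of the block is entirely good, and apply (C2).

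A process is *controlled* in a $k$-block if it follows the marks there with extra fields $|\varphi_e|\le1/\ell_k$. Its initial state is arbitrary, and so are the predictable strategies outside the block. We also allow the lower row to be frozen with the right sign. This covers the first row of a process that starts at time $0$, which we regard as frozen at negative times.

Let $p_k$ be the supremum of the probability of a $k$-error over all controlled processes.

**Lemma 1.** *Consider disjoint blocks after time $t$, of levels $k_1,\dots,k_j$, with a controlled process in each. All processes may use the same marks. Given $\mathcal F_t$, all $j$ errors occur with probability at most $p_{k_1}\cdots p_{k_j}$.*

*Proof.* Maximizing the error probability in one block is a finite-state control problem. The state consists of the strategies in the block and the list of $0$-cells already known to be bad. By Bellman's inequality, its value function is a supermartingale under every control. No mark belongs to two blocks, so these supermartingales have no common jumps. Their product is therefore a supermartingale. ∎

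Our aim is to prove
$$p_k\le\ell_k^{-B}\qquad\text{for all }k.\tag3$$
A $0$-error requires a spontaneous change in the block, or a wall that crosses $\ell_0^2$ sites in time $\ell_0$. Thus (3) holds for $k=0$.

**From now on we assume (3) for $k\le n$**, and we use only these levels until Section 5.2.

Put $\lambda_0=\ell_0^{1/\varepsilon}$. For $\lambda_0\le\lambda\le\ell_{n+1}$, let $k(\lambda)$ be the largest $k$ with $\ell_k\le\lambda^\varepsilon$. Then
$$p_{k(\lambda)}\le\lambda^{-4N}.\tag4$$
Consider a region of width and duration $O(\lambda^N)$ whose position is known before it begins. By (4), it contains a $k(\lambda)$-error with probability at most $\lambda^{-N}$.

### 3.2 The decay of violations

A violation is *covered at level $k$* if its $k$-cell and the three cells below it are $+$ good for $\eta$, or if they are $-$ good for $\xi$. The two processes may use different grids. We assume that both are controlled at the lower levels.

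**Lemma 2.** *Let $\lambda\ge\lambda_0$. Fix a time $t$ and a unit square of space-time. Consider chains that end in this square and lie after time $t+\lambda^{1/50}$. Suppose their points, except possibly the two ends, are covered at levels with $\ell_k\le\lambda^{1/100}$. Given $\mathcal F_t$, such a chain*

*(a) lasts at least $\lambda^{1/5}$ with probability at most $e^{-\lambda^{1/10}}$;*

*(b) covers a distance $L\ge\lambda^{1/3}$ with probability at most $e^{-\lambda^{1/10}}+CL^{-c_0/2}$.*

*For chains whose arrows have length at most $\gamma L$, the exponent $c_0/2$ can be replaced by $c_0/(4\gamma)$.*

*Proof.* No violation is covered at level $0$. A covered violation is therefore covered at some level $i+1$ but not at level $i$. By (C3), its $(i+1)$-block contains an $i$-error.

Surround each such error by a rectangle of half-width $3\ell_{i+1}^2$ and half-height $2\ell_{i+1}$. Select disjoint rectangles greedily, beginning with the largest. The threefold enlargements of the selected rectangles cover the chain apart from its ends.

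Erasing loops gives distinct enlarged rectangles $I_1,\dots,I_j$. Let $I_0$ and $I_{j+1}$ be the unit squares at the ends. Consecutive sets have touching time ranges. If their horizontal distance $d_i$ is positive, they are joined by an arrow, and these arrows are distinct.

Fix such a sequence. By Lemma 1, its errors occur with probability at most the product $P_1$ of the corresponding $p_i$. By the intensity bound, its arrows occur with probability at most
$$P_2=\prod_iC|I_i||I_{i+1}|(1+d_i)^{-\alpha}.$$
Both events together have probability at most $P_1^{1-\theta}P_2^\theta$. No independence between them is needed.

Multiply this bound by $2^j\prod_i(1+d_i)^{c_0}$ and sum over all sequences. The sums over distances converge because $\theta\alpha-c_0>1$. Each rectangle contributes a factor of at most
$$C\sum_i\ell_{i+1}^{12}\,p_i^{1-\theta}\le\tfrac12 .$$
Hence the weighted sum is bounded by a constant.

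It follows that sequences with $j>\lambda^{1/9}$ have total probability at most $e^{-\lambda^{1/10}}$. Shorter sequences cannot last for the time $\lambda^{1/5}$, which proves (a).

In a shorter sequence, the rectangles and the steps with $d_i<L^{1/2}$ cover less than $L/2$. So some step has $d_i\ge L^{1/2}$. Under the restriction on the arrows there are at least $1/(2\gamma)$ such steps. The weights $(1+d_i)^{c_0}$ now give (b). ∎

**Corollary 3.** *Let $\lambda\ge\lambda_0$ and $t'\le t+\lambda$, and suppose the excess compensates the extra fields. Put*
$$Z=\{|x|\le\lambda^{10}\}\times[t+\lambda^{1/4},t'].$$
*Given $\mathcal F_t$, the following event has probability at most $\lambda^{-100}$: the set $Z$ contains a violation, although all violations in $\{|x|\le\lambda^{m_1}\}\times[t,t']$ outside $Z$ are covered as in Lemma 2.*

*Proof.* Trace the earliest violation in $Z$ backward, until time $t+\lambda^{1/50}$ or until the chain leaves $|x|\le\lambda^{m_1}$. Apply Lemma 2 and sum over the unit squares of $Z$. ∎

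## 4 The front between two conventions

### 4.1 Thin fronts

The *step at $e$* is the configuration with $+1$ at all $x\le e$ and $-1$ elsewhere. For $T\ge\lambda_0$, a *$T$-front* is a process $\xi$ that starts from the step at $0$ and has extra fields with $\sum_e|\varphi_e|\le T^{-\sigma/4}$.

Consider the maximizers of the partial sums $e\mapsto\sum_{-T^5<x\le e}\xi_x(t)$ over $|e|\le T^5$. The *position* $X_t$ is the midpoint of the smallest and the largest maximizer. It is a nondecreasing function of the configuration.

The map $\eta_x\mapsto-\eta_{1-x}$ preserves the step and the unperturbed dynamics. Hence an unperturbed front satisfies
$$EX_t=0.\tag5$$

**Statement $F(T)$.** *For every $T$-front, every $t\le T$ and every $\lambda\in[\lambda_0,2T]$, the following hold except with probability $\lambda^{-100}$.*

- **(F1)** *All $k(\lambda)$-cells meeting $\{(x,u):|u-t|\le\lambda,\ \lambda^2\le|x-X_t|\le\lambda^m\}$ are good, for $+$ on the left and for $-$ on the right.*
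- **(F2)** *For $|u-t|\le\lambda$, all maximizers at time $u$ are within $\lambda^2$ of $X_t$.*
- **(F3)** *If $\lambda=\lambda_0$, then for $|u-t|\le\lambda_0$ the edge $X_u$ is the only wall within $\lambda_0^m$ of $X_t$.*

We first derive consequences of $F(T)$. In Section 4.4 we use them to prove $F(T)$ by induction on $T$.

### 4.2 Mean value and variance of the position

Let $\Psi_u(\eta)$ be the expected position after the unperturbed dynamics has run from $\eta$ for the time $2T-u$. A configuration is *responsive* at time $u$ if:

- its position is a wall with $+1$ on the left;
- the field at this wall satisfies $|H|\le h_*/2$;
- moving the wall one step to the right (left) increases (decreases) $\Psi_u$ by an amount in $[\frac12,\frac32]$.

**Lemma 4.** *Assume $F(T)$. For every $T$-front and every $u\le T$,*
$$E\big(\Psi_u(\xi(u))-X_u\big)^2=o(1),$$
*and $\xi(u)$ is responsive with probability $1-o(1)$.*

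*Proof.* Fix $\iota\in\{-1,0,1\}$. If $X_u$ is a wall with $+1$ on its left, move it by $\iota$. Continue without extra fields, and call the result $\xi$ again.

During $[u,u+\lambda]$, this process satisfies (F1) with $5\lambda^2$ and $\lambda^m/2$ in place of $\lambda^2$ and $\lambda^m$, except with probability $2\lambda^{-100}$. To see this, apply (F1) and (F2) at time $t_*=\max(0,u-\lambda/2)$. Blocks farther than $2\lambda^2$ from $X_{t_*}$ do not contain the modified site, so (4) and (C2) apply to them.

Now count time from $u$ and space from $\lfloor X_u\rfloor+\iota$. Let $\xi'$ be an unperturbed front started at this origin and driven by the same marks. Choose times $t_j=2^jt_0$, with $t_0\in[\lambda_0,2\lambda_0)$, such that the last one is $2T-u$. Let $O_j$ be the event that
$$\xi'\le\xi\quad\text{on }\{|x|\le t_j^{10}\}\times[t_j-t_j^{1/2},t_j].$$
If $O_j$ fails, we translate $\xi'$ and its grid at time $t_j$, so that its total translation becomes $-t_j^3$. In its own coordinates $\xi'$ remains an unperturbed front.

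We claim that $P(O_j^c)\le Ct_j^{-100}$.

For $j=0$ we use (F3). Up to time $t_0$ we may exclude spontaneous changes in $|x|\le\lambda_0^m$ and walls entering $|x|\le\lambda_0^m/2$. The fields at the common wall differ by $O(\lambda_0^{-m\sigma})$. So the two processes agree in the latter interval with the required probability.

For $j+1$ take $\lambda=t_{j+1}$, and assume (F1) at this scale for both processes. There are two cases.

- If $O_j$ fails, the two fronts are a distance of order $\lambda^3$ apart. Every violation in $|x|\le\lambda^{m_1}$ is then covered. Apply Corollary 3 from time $t_j$.
- If $O_j$ holds, all points that could carry an uncovered violation lie in $|x|\le t_j^4$. This interval is free of violations during $[t_j-\lambda^{1/4},t_j]$. Apply Corollary 3 from time $t_j-\lambda^{1/4}$ to the pair continued without translation.

This proves the claim.

At the final time, suppose that the last $O_j$ and (F1) hold, and that $|X_u|\le T^2$ in the original coordinates. The complementary event has probability $O(T^{-100})$. By (C1), both positions can be computed in a common window in which $\xi'\le\xi$. Hence the final position of $\xi$ is at least the untranslated position of $\xi'$ minus a loss $Y\ge0$, where
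$$\|Y\|_2\le C\sum_jt_j^{3-50}+CT^{5-50}=o(1).$$
By (5), the value of $\Psi_u$ at the modified configuration is at least $\lfloor X_u\rfloor+\iota-E(Y\mid\mathcal F_u)$. The upper bound is symmetric. Together with (F3), the three choices of $\iota$ give both assertions. ∎

To *push* a front means to apply an extra field $\varphi_u\ge0$ at the edge $X_u$, and only when the front is responsive. By Dynkin's formula, $\Psi_u(\xi(u))-A_u$ is then a martingale starting at $0$, where
$$\tfrac12\mu\varphi_u\le\dot A_u\le C\varphi_u.\tag6$$
Indeed, the push raises the rightward rate of the wall and lowers its leftward rate. The two changes add up to $v(H+\varphi_u)-v(H)$.

For $s\ge\lambda_0^{10}$ and a small constant $c_1$ we put
$$h=c_1s^{-\sigma},\qquad T(s)=\frac{32s}{\mu h}\le s^3 .$$
We call a level $k$ *suitable* for $s$ if $k\ge k(s^{1/10})$ and $\ell_k\le s^{2\varepsilon}$.

**Lemma 5.** *Assume $F(T)$ for $T=T(s)$, and push a front with predictable $\varphi_u\in[0,h]$. Except with probability*
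$$q=10^7c_1^{-1}\,\Theta\,s^{\alpha-2}+o(1),$$
*the following hold on $[0,T]$:*

1. *$|X_u-A_u|\le s/100$.*
2. *The front is responsive outside a set of times of measure $T/4$.*
3. *At every suitable level, the cells at distance between $s/100$ and $s^{m/10}/2$ from $X_u$ are good.*

*Proof.* Statement 2 follows from Lemma 4 and Markov's inequality. Statement 3 follows from (C1), together with (F1) and (F2) at scale $s^{1/10}$ and at all integer times.

On the event (F3), the position is a single wall whose two jump rates are $R(0)+o(1)$. Outside this event, (F2) at dyadic scales shows that $(X_{u+1}-X_u)^2$ contributes $o(1)$ to its mean. By Lemma 4 and (6), the unit increments of the martingale therefore have variance at most $2R(0)+o(1)$.

By Kolmogorov's inequality, the martingale exceeds $s/300$ in absolute value at an integer time with probability at most
$$9\cdot10^4\,\big(2R(0)+o(1)\big)\,T/s^2 .$$
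Since $T=O(s^2)$, Chebyshev's inequality bounds $|\Psi_u-X_u|$ by $s/300$ at all integer times, except with probability $o(1)$. Between integer times we use (F2). ∎

Given any $q_0>0$, we can thus arrange that
$$2q+o(1)\le q_0.\tag7$$
For $\alpha<2$ it suffices to take $\ell_0$ large. For $\alpha=2$ we also take $\Theta_0$ small. In the latter case our bound on $q$ does not decrease with the scale, so the remaining arguments must work with a fixed $q_0$.

### 4.3 A wide front becomes narrower

Within a given window, a *gap* of a $k$-row is an interval such that the cells to its left are $+$ good and the cells to its right are $-$ good.

**Lemma 6.** *Assume $F(T(s))$, and let $k$ be suitable for $s$. Let $\eta$ be unperturbed. Suppose that in the window $|x|\le s^{m/10}$, the $k$-row ending at time $0$ has the gap $[-s,s]$. Except with conditional probability $2q+o(1)$, one of the following occurs before time $T(s)$:*

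- *there is a $k$-error in the window;*
- *some row has a gap of length at most $s$, and all earlier rows have gaps of length at most $6s$.*

*Proof.* Start fronts $\xi^-$ and $\xi^+$ at $-2s$ and $2s$. Push $\xi^-$ to the right with the smaller of $h$ and the excess of the pair $(\xi^-,\eta)$. Push $\xi^+$ to the left in the same way, using the pair $(\eta,\xi^+)$. Stop when $A^-+A^+=3.5s$.

Assume that the conclusions of Lemma 5 hold for both fronts and that $\eta$ has no $k$-error.

Until the pushing stops, at least $0.4s$ sites between the fronts have $\xi^-=-1$ and $\xi^+=+1$. Whatever the value of $\eta$ at such a site, it contributes to one of the two excesses. If $c_1$ is small, one excess is therefore at least $h$.

Both fronts are responsive for a time of at least $0.4T(s)$ within $[0,0.9T(s)]$. By (6), the pushing stops before $0.9T(s)$. From then on the fronts are at most $0.52s$ apart.

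Apply Corollary 3 with $\lambda=s^3$ to both pairs. Before time $s^{3/4}$ the gap of $\eta$ is far from both fronts, by (C2) and (6), so all violations are covered. Later, all violations outside $|x|\le\lambda^{10}$ are covered. Thus, except with probability $o(1)$,
$$\xi^-\le\eta\le\xi^+\quad\text{on }\{|x|\le\lambda^{10}\}\times[s^{3/4},T(s)].$$
By (C1), the interval between the two fronts, enlarged by $s/50$ at each end, is a gap of $\eta$ in every row within this period. The earlier rows are handled by (C2). ∎

### 4.4 Fronts remain thin

**Lemma 7.** *$F(T)$ holds for $\lambda_0\le T\le\ell_{n+1}/2$.*

*Proof.* Put $\lambda_1=\lambda_0^{20}$ and $\Lambda=T^{\sigma/100}$.

If $\Lambda<2\lambda_1$, then $T$ is bounded by a power of $\ell_0$. Since $W$ is chosen last, we may exclude spontaneous changes in $|x|\le T^{m+2}$ before time $4T$. Walls move at bounded rates, and $F(T)$ follows from Poisson tail bounds.

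Otherwise, assume $F(T')$ for all $T'\le T^{1/2}$. We proceed in four steps.

*Step 1: repeated narrowing.* Let $\lambda_1\le\lambda\le\Lambda$ and $k=k(\lambda)$. Start from a $k$-row with a gap of length at most $4\lambda^4$. We work in a region of width and duration $O(\lambda^N)$, in which $k$-errors are excluded by (4). In both applications below, the window of known goodness always extends at least $\lambda^m$ beyond the gap.

Divide time into *rounds*. Each round uses the smallest $s=2^i\lambda^{1/2}$, $i\ge0$, for which the current row has a gap of length at most $2s$. The round succeeds when a later row has a gap of length at most $s$. It fails if, before that, the shortest gap exceeds $6s$ or the time $T(s)$ elapses. A success lowers $i$ unless $i=0$. A failure raises $i$ by at most $2$.

For $s\le\lambda^5$ the level $k$ is suitable, and $T(s)\le T^{0.15\sigma}$. The extra fields of the $T$-front affect a round with probability $O(T(s)T^{-\sigma/4})=o(1)$. By Lemma 6 and (7), a round fails without an error with conditional probability at most $q_0$.

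Let $j=\lceil5\log_2\lambda\rceil$. For small $q_0$, a given sequence of $j$ consecutive rounds contains more than $j/100$ failures with probability at most
$$2^jq_0^{\,j/100}\le\lambda^{-2N}.$$
We may therefore exclude this for all such sequences. Then $i$ reaches $0$ within $j$ rounds, and $s\le\lambda^{4.2}$ meanwhile. Afterwards $i\le j/50$.

Thus, except with probability $O(\lambda^{-N})$, all rows after the time $\lambda^{13}/2$ have gaps of length at most $\lambda$. If we start from a step, this holds for all rows.

*Step 2: the scales $\lambda\ge\Lambda$.* Apply Step 1 at scale $\Lambda$, from time $0$ to $4T$, in the window $|x|\le T^{m+1}$. By (C2), gaps spread by at most one cell per row. By (C1), all maximizers lie within three cells of the gap, and goodness passes to the higher level $k(\lambda)$. This gives (F1) and (F2), with an exceptional probability $O(\Lambda^{-N})\le(2T)^{-100}$.

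*Step 3: the scales $\lambda_1\le\lambda<\Lambda$.* We use downward induction on $\lambda$. Put $t'=\max(0,t-\lambda^{13})$.

If $t'>0$, apply (F1) at time $t'$ and scale $\lambda^2$. Its level is $k(\lambda)$ or $k(\lambda)+1$. By (4) and (C3), some $k(\lambda)$-row in $[t',t'+\lambda^2]$ has a gap of length at most $4\lambda^4$ in the window $|x-X_{t'}|\le\lambda^{2m}/2$. If $t'=0$, we start from the step itself.

Step 1 now gives gaps of length at most $\lambda$ throughout $[t-\lambda,t+\lambda]$. By (F2) at the scales $\lambda^{20}$ and $T$, all maximizers remain within $\lambda^{40}$ of $X_{t'}$, and $|X_{t'}|\le T^2$. Hence they lie within three cells of the gap. This proves (F1) and (F2), with an exceptional probability $O(\lambda^{-200})$.

*Step 4: the scales $\lambda<\lambda_1$.* Put $t'=\max(0,t-\lambda_1^{13})$ and apply (F1) at scale $2\lambda_1$, whose level is $0$. The window then contains an odd number of walls, all within an interval of length $9\lambda_1^2$. If $t'=0$, there is only one. We may exclude spontaneous changes in the window, and walls from outside that come within $2\lambda_1^m$ of $X_{t'}$.

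Let $g$ be the distance between the outermost of these walls, and put $G=81\lambda_1^4$. The extra fields and the sites outside the window contribute $o(G^{-\sigma})$ to the fields at these walls.

Apart from this contribution, the leftmost wall has a field $H'\ge0$ and the rightmost wall a field $-H''\le0$. Each of the $g$ sites between them contributes to $H'$ or to $H''$. Hence $\max(H',H'')\ge c_2g^{-\sigma}$ if $g>0$.

So, for a large constant $g_0$, the inward drifts of the two walls add up to at least $\mu c_2(g+g_0)^{-\sigma}$. Each outward rate is at most $R(0)$, and annihilations only decrease $g$. For $0<g\le G$, the drift of $f=(g+g_0)^{100}$ is therefore at most
$$100\,(g+g_0)^{99}\Big[-\frac{\mu c_2}{2(g+g_0)^\sigma}+\frac{400R(0)}{g+g_0}+o(G^{-\sigma})\Big]\le-cG^{-2}f.$$
For $\alpha<2$ the last inequality holds because $g_0$ is large. For $\alpha=2$ it holds if $\Theta_0\le c_2/1600$.

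Consequently $g$ reaches $0$ within the time $\lambda_1^9$, and before it reaches $G$, except with probability $O(\lambda_1^{-200})$. The remaining wall stays alone and moves at bounded rates. It is the position, by the argument of Step 3. This proves (F1)–(F3), with an exceptional probability of at most
$$(2\lambda_1)^{-100}+O(\lambda_1^{-200})+e^{-\lambda}\le\lambda^{-100}.\qquad∎$$

## 5 Stability of a convention for $\alpha\le2$

In this section goodness refers to the sign $+$, except for auxiliary fronts. The process $\eta$ is controlled in an $(n+1)$-block.

### 5.1 The removal of one island

Let $\ell_n^{D_0}\le s\le\ell_n^{D_0+1}$. Then $n$ is suitable for $s$, and $F(T(s))$ holds by Lemma 7.

**Lemma 8.** *There is a constant $\Gamma$ with the following property. Suppose that $[-\Gamma s,\Gamma s]$ lies in the block, and that its bad cells in the $n$-row ending at time $0$ are confined to $[-s,s]$.*

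*Call a later row before time $T(s)$ undisturbed if, in all rows up to and including it, this interval contains no $n$-error and no bad cell outside $[-5s,5s]$. Except with conditional probability $q_0$:*

- *the bad cells of every undisturbed row lie in $[-3s,3s]$;*
- *undisturbed rows after time $0.9T(s)$ have no bad cells in the interval.*

*Proof.* Start a front $\xi$ at $-2s$. Push it with $\varphi=h$ until $A=4s$, and assume the conclusions of Lemma 5. The front stays in $[-2.01s,2.01s]$ and lies beyond $1.9s$ after time $0.9T(s)$.

We show that $\xi\le\eta$ on $[-10s,10s]$ in undisturbed rows after time $s^{3/4}$. Consider the earliest violation of this statement. Before it, all violations in $|x|\le(\Gamma-1)s$ are covered. Up to time $s^{3/4}$ this holds because the front is far from the island. Later it holds because the violations lie outside $[-10s,10s]$.

For edges with $|e|\le21s$, the terms of (2) can now be estimated as follows.

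- On $[30s,40s]$ the process $\eta$ is $+$ good and $\xi$ is $-$ good. The excess is therefore at least $4h$ if $c_1$ is small.
- By (C1), covered violations have density at most $2\delta$. Put $\gamma=c_0/20$. Violations farther than $\gamma s$ from $e$ contribute at most $C\delta(\gamma s)^{-\sigma}+C(\Gamma s)^{-\sigma}$. Here $C$ depends only on the contact rates. The sum is at most $2h$ for large $\Gamma$ and $\ell_0$.
- The extra fields of $\xi$ and $\eta$ are each at most $h$.

Thus the excess absorbs all distant violations and both extra fields. Whenever it does so, we attribute new violations in $[-20s,20s]$ only to violations within distance $\gamma s+1$. This is an adapted rule, and it preserves the intensity bound for arrows.

Put $\lambda=s^3$. Trace the violation backward until time $\lambda^{1/50}$ or until the chain leaves $[-20s,20s]$. Lemma 2 with $L=10s$, summed over the possible end squares, bounds the probability by $CsT(s)s^{-5}=o(1)$.

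The same argument applies to a reflected front started at $2s$. By (C1), the bad cells of $\eta$ lie between the two fronts, up to a distance $s/50$. They have disappeared once the fronts have passed each other. The total exceptional probability is $2q+o(1)\le q_0$. ∎

### 5.2 Proof of Theorem 1

We prove (3) for $k=n+1$.

Each block overlaps at most $15$ blocks of its level. More than $K$ errors of level $n$ would therefore include $2B$ errors with disjoint blocks. By Lemma 1, this happens in our $(n+1)$-block with probability at most
$$(6\ell_{n+1}^3p_n)^{2B}\le\tfrac12\ell_{n+1}^{-B}.$$
From now on suppose that there are at most $K$ such errors.

If the three lower cells are good, one of the first $3\ell_n^D+1$ rows is entirely good. We start from the first such row and keep track of a *safe interval*. Initially this is the whole width of the block. It loses one cell at each end per row, so that no bad cells enter it from the sides.

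While the safe interval contains no bad cells, we wait for the next error. Otherwise we perform rounds, each prepared as follows.

The bad cells lie in at most $K$ intervals of half-length $s$. Here $s=\ell_n^{D_0}$ in the first round, and later $s$ is five times the scale of the previous round. If two centers are closer than $2\Gamma s$, merge the two intervals and multiply $s$ by $3\Gamma$. After at most $K$ mergers, all centers are at least $2\Gamma s$ apart.

Next, shrink the safe interval by $O(K\ell_n^{D+2})$, so that all intervals remaining in it are at least $\ell_n^{D+2}$ from its ends.

The round ends at the first row in which one of the following happens in the safe interval:

- an error occurs;
- no bad cell remains;
- a bad cell is farther than $4s$ from all centers;
- the time $T(s)$ is exhausted.

The round *fails* if it ends with bad cells but without an error. By Lemma 8 this has conditional probability at most $Kq_0$, provided that $s\le\ell_n^{D_0+1}$.

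Each error initiates at most one run of consecutive failures. Put $j=\lfloor\kappa\log\ell_n\rfloor$, with a constant $\kappa>0$ so small that
$$\big(5(3\Gamma)^K\big)^{K(j+1)}\le\ell_n .$$
As long as no run is longer than $j$, there are at most $K(j+1)$ rounds, and their scales stay in the permitted range. A longer run has probability at most $K(Kq_0)^j$. This is at most $\frac12\ell_{n+1}^{-B}$ if $q_0$ is small in terms of $\kappa,K,B,Q$. In particular, $q_0$ and $\Theta_0$ depend only on the contact rates.

In the remaining case, the safe interval contains in total at most
$$C\log\ell_n\cdot\ell_n^{4(D_0+1)}\le\ell_n^D$$
bad $n$-cells. It has lost $O(\ell_n^{Q+1})$ sites, far fewer than the width $\ell_n^{2Q}$ of an $(n+1)$-cell. It therefore still contains the middle cell, and the upper middle cell is good. This proves (3).

Finally, start the unperturbed process with all strategies $+1$, and fix $(x,t)$. If $\ell_k>t$, the $k$-cell of this point and the three frozen cells below it are good with probability at least $1-p_k$. If they are good and $\eta_x(t)=-1$, then (C3) yields an $i$-error in the $(i+1)$-block of the point for some $i<k$. Letting $k\to\infty$, we obtain
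$$P(\eta_x(t)=-1)\le\sum_i6\ell_{i+1}^3p_i\le1/\ell_0\qquad\text{for all }x,t.$$
This holds for every large $\ell_0$ once $W$ is sufficiently small. Hence $M(W)\to1$. ∎

## 6 Mean value and covariance equations for $\alpha>2$

We now prove Theorem 2. All probabilities refer to the translation invariant stationary distribution with majority $M=M(W)$. In this section $o(W)$ refers to $W\to0$, and $\epsilon_L$ denotes quantities that tend to zero as $L\to\infty$, uniformly in $W$.

A *domain* is a maximal interval of equal strategies. Put
$$\tau(d)=2\sum_{j\ge d}J_j .$$
This function is decreasing, and it is summable because $\alpha>2$. If the wall nearest to a wall $e$ is at distance $d$, then $|H_e|\le\tau(d)$. We use three quantities:

- the density $\rho$ of walls;
- the density $\pi(L)$ of walls that have another wall within distance $L$;
- the mean field strength $\mathcal H=E\big[|H_0|\,1\{0\text{ is a wall}\}\big]$.

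### 6.1 The covariance equation

A pair of walls is created only by a spontaneous change, and it is annihilated when a domain of length one disappears. By stationarity both events have the same frequency per site, which is at most $W$. Domains of length one therefore have density $O(W)$.

Since $R(-1)>0$, any prescribed finite sequence of wall moves occurs within unit time with a probability bounded below uniformly in $W$. Shrinking a domain to length one and using stationarity gives
$$\pi(L)\le C_LW.\tag8$$
As $\rho\le1/L+\pi(L)$ for every $L$, it follows that $\rho\to0$.

Let $u(x)=P(\eta_0\ne\eta_x)$. Insert $R(\pm H)=R(0)+O(|H|)$ into the stationary equation for $u(x)$, $x\ge1$. This gives
$$2R(0)\big[u(x+1)-2u(x)+u(x-1)\big]=O(W+\mathcal H),$$
uniformly in $x$. Since $u(0)=0$ and $u(1)=\rho$, we obtain
$$L\rho-u(L)\le C(W+\mathcal H)L^2 .$$
If $n_L$ counts the walls on $L$ consecutive edges, the left side equals
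$$E\big[n_L-1\{n_L\text{ odd}\}\big]\ge\tfrac23E\big[n_L1\{n_L\ge2\}\big].$$
Applying this to $3L$ edges yields $\pi(L)\le C(W+\mathcal H)L$.

Now split $\mathcal H$ according to the distance to the nearest other wall. For $L$ a power of two, distances up to $L$ contribute at most $C_LW$, by (8). Larger distances contribute at most
$$\sum_{2^j\ge L}\tau(2^j)\,\pi(2^{j+1})\le\epsilon_L(W+\mathcal H).$$
For large $L$ the term $\epsilon_L\mathcal H$ can be absorbed. Therefore
$$\mathcal H\le CW,\qquad\pi(L)\le CWL,\tag9$$
and walls with no other wall within distance $L$ contribute at most $\epsilon_LW$ to $\mathcal H$.

### 6.2 Three walls rarely meet

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $f(s)=\chi(s/L)$. The sum of $f(\text{length})$ over all domains has zero mean drift per site. It changes in three ways.

- A creation increases it by $1$, or by at most $3$ if there is a wall within distance $2L$.
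- An annihilation between domains of lengths $a$ and $b$ decreases it by $1+f(a)+f(b)-f(a+b+1)$. This is at least $1$, and at least $2$ if $\min(a,b)\le L$.
- Wall moves contribute $O\big(\pi(2L)/L^2+\mathcal H/L+\pi(1)/L\big)$, which is $O(W/L)$ by (9). The last term accounts for outward moves that are annihilations.

Creations and annihilations are equally frequent. Hence annihilations with $\min(a,b)\le L$ have frequency at most $CW/L+CWL\rho$.

Let $W\to0$ and then $L\to\infty$, and use prescribed wall moves as in (8). For every fixed $L'$ we obtain
$$P(\text{three walls among }L'\text{ consecutive edges})=o(W).\tag{10}$$

### 6.3 A corrected mean value equation

Consider a single domain of length $s$ in an otherwise uniform society. By imitation it shrinks at rate $2R(\tau(s))$ and grows at rate $2R(-\tau(s))$. Let $S$ be the harmonic function of this chain, defined by $S(0)=0$ and
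$$R(-\tau(s))\,[S(s+1)-S(s)]=R(\tau(s))\,[S(s)-S(s-1)].$$
Because $\tau$ is summable, we can normalize $S$ so that its increments tend to $1$. Then $S(1)>0$. The function $\psi(s)=S(s)-s$ is sublinear, its increments tend to zero, and its second differences are $O(\tau(s))$.

We apply stationarity, per site, to the *corrected majority*
$$\sum_x\eta_x+2\sum_{\text{domains}}(\text{sign})\cdot f(\text{length})\,\psi(\text{length}).$$
Its mean drift consists of four contributions.

- Spontaneous changes contribute $-2WM(1+\psi(1))=-2WS(1)M$, with an error of at most $C_LW\rho=o(W)$.
- Imitation at walls with no other wall within $2L+1$ affects only the first sum. It contributes at most $\epsilon_LW$ in absolute value, by Section 6.1.
- Domains of length at most $2L+1$ that have a third wall within a distance $L'\gg L$ contribute $o(W)$, by (10).
- For the other domains of length $s\le2L+1$, we replace the fields by those of a single domain. The error is at most $C_LW\tau(L'/2)$. The resulting drift vanishes for $s<L$, by the definition of $S$. For $s\ge L$ it is at most $\epsilon_L/L$ in absolute value, by the properties of $\psi$ and because $L\tau(L)\to0$. By (9), these domains contribute at most $\epsilon_LW$.

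Divide the equation by $W$. Let first $W\to0$, then $L'\to\infty$, and finally $L\to\infty$. This gives $S(1)\limsup_{W\to0} M(W)=0$, which proves Theorem 2. ∎

## 7 Summary and Outlook

The approximate mean value equation predicts a convention whenever spontaneous changes are rare. For contact rates decaying like $|x-y|^{-\alpha}$ on a line, the stochastic model confirms this for $\alpha<2$. It also confirms it for $\alpha=2$, under proportional imitation or sufficiently strong selection. For $\alpha>2$ and strictly positive readiness the prediction fails completely, since the majority tends to zero instead of one. Neither proof requires a formula for the stationary distribution.

Three questions are not settled here:

- Theorem 2 shows that $M(W)\to0$, but not that $M(W)=0$ for each small $W$.
- Theorem 2 does not cover proportional imitation, for which an isolated wall diffuses only because of spontaneous changes.
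- At $\alpha=2$, neither the optimal value of $\Theta_0$ nor the behavior under weak selection is determined.
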